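# Thompson Sampling under Unmodeled Dependence: Correct Marginals Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of its prior Thompson sampling needs to get right. Available guarantees assume a correct prior, charge for the error in the whole joint prior, rely on special models, or alter the posterior. They leave out a common case, in which each arm has its own fitted prior and dependence between arms is ignored. Our main result is that exact Thompson sampling with any independent prior has Bayesian regret $O(\sqrt{KT\log K})$ under **every joint prior with the same marginals**. The rewards need only bounded means and variances. When the marginals are also wrong, their errors add across arms, whereas joint density ratios multiply. We give matching lower bounds. The same reduction yields $O(\sqrt{KT\log K})$ frequentist regret for the exact posterior in regular non-conjugate models. For a correlated working prior, correct marginals do not suffice. In that case we prove that the regret has second moment $O(KT)$, so the sharp price of misspecification is $\sqrt{1+\chi^2}$.

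## 1 Introduction

Thompson sampling (Thompson, 1933) plays each of $K$ arms with its posterior probability of being optimal. When the instance is drawn from the prior that the algorithm uses, its regret over $T$ rounds is $O(\sqrt{KT})$ (Bubeck and Liu, 2013). In applications, this *working prior* $\pi$ differs from the law $Q$ of the instance. Often $\pi$ is a product of separately fitted priors, although the arms share hidden causes. The *prior sensitivity* problem asks what the discrepancy costs. Each of the approaches reviewed in Sec. 1.1 has at least one of four restrictions.

- **(Lim-1) Correct prior:** The analysis assumes $Q=\pi$.
- **(Lim-2) Joint discrepancy:** The bound compares the two joint laws. It can be vacuous even when every marginal is correct.
- **(Lim-3) Special models:** The proof uses the form of a particular posterior.
- **(Lim-4) Modified posterior:** The algorithm samples from a tempered or inflated distribution.

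We remove these restrictions by reducing the regret to quantities that each involve a single arm. Our contributions are as follows.

1. For any product working prior and any $Q$ whose marginal density ratios are at most $\kappa_a$, the regret is $O\big(\sqrt{T(K\log K+\sum_a\kappa_a)}\big)$. A second bound covers unbounded ratios through marginal $\chi^2$-divergences. Every term in both bounds is necessary. In particular, ignoring dependence raises the worst-case Bayesian regret by a factor of order exactly $\sqrt{\log K}$.
2. At every regular instance of a general model, exact Thompson sampling has frequentist regret $O(\sqrt{KT\log K})$.
3. For an arbitrary joint working prior, the regret is $O\big(\sqrt{KT(1+\chi^2(Q\|\pi))}\big)$, and this is sharp.

### 1.1 Related Work

We group earlier results by the restriction they carry.

**Correct prior (Lim-1).** Russo and Van Roy (2014) bound the Bayesian regret for arbitrary priors. Bubeck and Liu (2013) obtain $14\sqrt{KT}$ for rewards in $[0,1]$. These proofs use that the sampled instance and the true one have the same conditional law, which fails once dependence is ignored.

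**Joint discrepancy (Lim-2).** Three measures of prior error have been studied.

- *Density ratio.* Russo and Van Roy (2014) observe that the Bayesian regret bound grows by at most the factor $\|dQ/d\pi\|_\infty$. This factor can be $2^K$ when independent arms each have ratio $2$. It can be infinite when all marginals are correct.
- *Prior mass.* Liu and Li (2016) prove regret $O(\sqrt{T/p})$ for two arms and two models with bounded likelihood ratios, where the true model has prior mass $p$. They conjecture this rate for general model classes. For a product prior, $p$ is typically exponentially small in $K$.
- *Additive penalties.* Simchowitz et al. (2021) bound the change in reward by about $T^2$ times the total variation distance between the priors. Cai et al. (2024) pay, in each round, the square root of an excess log loss. Neither penalty is sublinear in $T$ for a fixed error.

**Special models (Lim-3).** Agrawal and Goyal (2017) prove frequentist regret $O(\sqrt{KT\log T})$ with Beta priors and $\Theta(\sqrt{KT\log K})$ with Gaussian priors. Korda et al. (2013) treat one-parameter exponential families with the Jeffreys prior. Honda and Takemura (2014) show that the choice of prior can decide optimality in a two-parameter model.

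**Modified posterior (Lim-4).** Mazumdar et al. (2020) analyze rescaled posteriors under log-concavity. Jaiswal et al. (2023) point out the lack of frequentist bounds for Thompson sampling with general priors and rewards. They obtain $O(\sqrt{KT\log K})$ after raising the likelihood to a power below one.

| Approach | Wrong prior | Arbitrary unmodeled dependence | General models | Exact posterior |
|---|:-:|:-:|:-:|:-:|
| Bayesian bounds | ✗ | ✗ | ✓ | ✓ |
| Joint sensitivity | ✓ | ✗ | ✓ | ✓ |
| Special models | ✓ | ✓ | ✗ | ✓ |
| Modified posteriors | ✓ | ✓ | ✓ | ✗ |
| **This paper** | ✓ | ✓ | ✓ | ✓ |

**What is new.** Our reduction to single arms uses a comparison of Agrawal and Goyal (2017), who then estimate the posterior odds by explicit calculation. We replace that calculation with a tail inequality valid for every prior (Thm. 1). Its proof uses square-root likelihood martingales as in Walker (2004), and the truncation argument of Stein and Weiss (1969) for adding weak-$L^1$ functions. Thm. 3 adapts the local conditions and shell argument of Ghosal et al. (2000). Thm. 4 uses a new square-root potential. Lattimore and Szepesvári (2019) used a different one for the first moment.

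## 2 Problem Setup & Preliminaries

Let $K,T\ge2$. Arm $a$ has a standard Borel parameter space $\Theta_a$ and jointly measurable reward densities $f_\vartheta$, $\vartheta\in\Theta_a$, relative to a $\sigma$-finite measure on $\mathbb R$. Write $\mu(\vartheta)$ for the mean of $f_\vartheta$. An instance is $\theta=(\theta_1,\dots,\theta_K)$. Put $\mu_a=\mu(\theta_a)$, and let $a^*=a^*(\theta)$ be the smallest maximizer of $\mu_a$.

**Definition 1 (Thompson Sampling).** In round $t$, draw $\tilde\theta_t$ from the posterior of the working prior $\pi$ and play $A_t=a^*(\tilde\theta_t)$. Set
$$\Delta_t=\mu_{a^*}-\mu_{A_t},\qquad \mathrm{Reg}_T=\sum_{t\le T}\Delta_t,\qquad R_T(Q,\pi)=\mathbb E_{\theta\sim Q}[\mathrm{Reg}_T].$$

Frequentist regret is the case $Q=\delta_\theta$. The marginals of $Q$ and $\pi$ are $Q_a$ and $\pi_a$. The letters $C,c$ denote positive universal constants, and $\log_+=\max\{0,\log\}$. The following assumption is in force throughout.

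**Assumption 1 (Two Moments).** Every $f_\vartheta$ has mean in $[0,1]$ and variance at most $1$.

**Divergences.** For $Q\ll\pi$, let $\chi^2(Q\|\pi)=\int(dQ/d\pi-1)^2d\pi$. Then
$$\mathrm{KL}(Q\|\pi)\le\log(1+\chi^2(Q\|\pi))\le\log\|dQ/d\pi\|_\infty.$$
The Hellinger metric is given by $h^2(f,f')=1-\int\sqrt{ff'}$. Any two mixtures $f,f'$ of an arm's densities satisfy
$$\Big|\int yf-\int yf'\Big|\le4\,h(f,f').\tag{1}$$
To see this, apply Cauchy–Schwarz to $\int(y-\frac12)(\sqrt f+\sqrt{f'})(\sqrt f-\sqrt{f'})$ and use $\int(y-\frac12)^2f\le\frac54$.

**Standard tools.** Ville's inequality states that a nonnegative supermartingale obeys $\Pr(\sup_nM_n\ge x)\le\mathbb EM_0/x$. The Donsker–Varadhan inequality states that $\mathbb E_{P'}Z\le\mathrm{KL}(P'\|P)+\log\mathbb E_Pe^Z$.

**Problem Statement.** We seek the worst-case order of $R_T(Q,\pi)$ when $\pi$ is a product and only the discrepancies between $Q_a$ and $\pi_a$ are controlled. We also ask what must replace these discrepancies when $\pi$ is not a product.

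## 3 Posterior Odds Bounds for a Single Arm

Fix one arm and omit its index. Let $\theta$ be its parameter, let $Y_1,Y_2,\dots$ be independent draws from $f_\theta$, and let $\Pi_n$ be the posterior of $\pi$ after $n$ of them.

**Definition 2 (Pessimism and Optimism).** For $\varepsilon\in(0,1]$, let
$$F_n^-(\varepsilon)=\Pi_n\{\vartheta:\mu(\vartheta)<\mu(\theta)-\varepsilon\},\qquad F_n^+(\varepsilon)=\Pi_n\{\vartheta:\mu(\vartheta)>\mu(\theta)+\varepsilon\},$$
and
$$S(\varepsilon)=\sum_{n\ge0}\frac{F_n^-(\varepsilon)}{1-F_n^-(\varepsilon)},\qquad G(\varepsilon)=\sup_{n\ge0}e^{n\varepsilon^2/400}F_n^+(\varepsilon),\qquad X=\int_0^1\min\{T,S(\varepsilon)\}\,d\varepsilon.$$

The sum $S$ measures how long a pessimistic posterior can keep the arm out of play, and $X$ converts this delay into regret. The supremum $G$ measures how long optimism persists.

**Theorem 1 (Prior-Free Odds Bound).** For every prior $\pi$, if $\theta\sim\pi$, then for all $\varepsilon\in(0,1]$ and $x>0$,
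$$\Pr(S(\varepsilon)>x)\le\frac{C}{x\varepsilon^2},\qquad \Pr(G(\varepsilon)>x)\le\frac Cx,\qquad \Pr(X>x)\le\frac{CT}{x^2}.$$

Thm. 1 involves no dimension, entropy or smoothness. It therefore applies to atomic, singular and infinite-dimensional priors.

## 4 Regret Bounds from the Marginals

In this section $\pi=\pi_1\otimes\dots\otimes\pi_K$. We generate each arm's reward sequence in advance, so that its $n$th pull reveals its $n$th reward. Def. 2 then gives variables $S_a,G_a,X_a$ whose laws depend on $Q$ only through $Q_a$.

**Proposition 1 (Reduction to Single Arms).** Suppose that $\mathbb E_Q\log_+G_a(\varepsilon)\le\ell_a$ for all $a$ and $\varepsilon$. Then
$$R_T(Q,\pi)\le\mathbb E_Q[X_{a^*}]+C\sqrt{T\Big(K\log K+\sum_a\ell_a\Big)}.$$

Dependence between arms enters only through the index $a^*$, and $X_{a^*}\le\max_aX_a$. This leads to the main theorem.

**Theorem 2 (Correct Marginals Suffice).** Let $\pi$ be any product prior and $Q$ any joint prior. If $Q_a=\pi_a$ for every $a$, then
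$$R_T(Q,\pi)\le C\sqrt{KT\log K}.$$
More generally, suppose that $Q_a\ll\pi_a$ for every $a$. Put $\kappa_a=\|dQ_a/d\pi_a\|_\infty$ and $\chi_a^2=\chi^2(Q_a\|\pi_a)$. Then
$$R_T(Q,\pi)\le C\sqrt{T\Big(K\log K+\sum_a\kappa_a\Big)},\tag{2}$$
$$R_T(Q,\pi)\le C\sqrt{KT\log K}+C\sqrt{T\log T}\,\sum_a\sqrt{\chi_a^2}.\tag{3}$$

The theorem allows $Q$ and $\pi$ to be mutually singular. It also improves on joint bounds when the arms are truly independent. If each arm has ratio $2$, the density-ratio argument gives $O(2^K\sqrt{KT})$, while (2) gives $O(\sqrt{KT\log K})$.

**Corollary T2.1 (Atoms).** If $p_a=\pi_a(\{\theta_a\})>0$ for all $a$, then
$$R_T(\delta_\theta,\pi)\le C\sqrt{T\Big(\frac1{p_{a^*}}+\sum_a\log\frac K{p_a}\Big)}.$$

Only the optimal arm's prior mass enters polynomially. In comparison, the rate $\sqrt{T/p}$ studied by Liu and Li (2016) has $p=\prod_ap_a$.

**Corollary T2.2 (Logarithmically Many Large Errors).** Under the conditions of (2), for $x\in(0,1]$,
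$$\mathbb E_Q\,\#\{t\le T:\Delta_t>x\}\le \frac{C\log T}{x^2}\sum_a\kappa_a.$$

### 4.1 Specialization for Regular Models

A fixed instance has no density relative to a continuous prior. We handle it by bounding the same single-arm quantities under local conditions. For one arm with true parameter $\theta$, let
$$H(R)=\{\vartheta:h(f_\theta,f_\vartheta)\le R\},\qquad B(r)=\Big\{\vartheta:\ \mathbb E_\theta\big[(f_\theta/f_\vartheta)^2\big]\le1+r^2,\ \ \mu(\vartheta)\ge\mu(\theta)\Big\}.$$

**Definition 3 (Regular Parameter).** The parameter $\theta$ is $(D,d)$-regular for $\pi$ if, for all $0<r\le R$:

1. **Local entropy:** $H(R)$ is a union of at most $D$ measurable sets of Hellinger diameter at most $R/4$.
2. **Local prior mass:** $\pi(H(R))\le D(R/r)^d\,\pi(B(r))$.

For example, let $\theta$ be an interior point of a bounded set $\Theta\subset\mathbb R^d$ on which $h$ is comparable to Euclidean distance. Suppose that $\mathbb E_\theta[(f_\theta/f_\vartheta)^2]=1+O(\|\vartheta-\theta\|^2)$ near $\theta$, and that $\mu$ is differentiable at $\theta$ with nonzero gradient. For small $r$, the set $B(r)$ then contains a cone of fixed aperture and radius proportional to $r$. Hence $\theta$ is regular for every bounded prior density that is bounded away from zero near $\theta$.

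**Theorem 3 (Frequentist Regret with General Priors).** If each $\theta_a$ is $(D,d)$-regular for $\pi_a$, then
$$R_T(\delta_\theta,\pi)\le C\sqrt{KT\log K}+C_{D,d}\sqrt{KT},$$
where $C_{D,d}$ depends only on $D$ and $d$.

This is the gap-free rate of Jaiswal et al. (2023), obtained here without tempering.

The constraint $\mu(\vartheta)\ge\mu(\theta)$ in $B(r)$ cannot be dropped. Take a Bernoulli arm of mean $\frac12$ whose prior on $[\frac14,\frac12]$ gives mass $(4x)^d$ to $[\frac12-x,\frac12]$. Add a known arm of mean $\frac12-\frac14(2T)^{-1/d}$. Def. 3 without the constraint holds uniformly in $T$. Yet the first arm is never played with probability at least $\frac12$, so the regret is $\Omega(T^{1-1/d})$.

## 5 Regret Bounds for Correlated Working Priors

Thm. 2 needs the working prior to be a product. A prior that asserts the wrong dependence can fail permanently.

**Proposition 2 (Wrong Dependence).** There are fixed priors $Q,\pi$ on two Bernoulli arms, with equal marginals, such that $R_T(Q,\pi)\ge cT$ for all $T$.

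A joint discrepancy is therefore needed for general $\pi$. A finite $\chi^2$-divergence is enough, with no logarithmic loss.

**Theorem 4 (Second Moment of the Regret).** For every joint prior $\pi$,
$$\mathbb E_{\theta\sim\pi}[\mathrm{Reg}_T^2]\le CKT.$$
Consequently, every $Q\ll\pi$ satisfies $R_T(Q,\pi)\le C\sqrt{KT(1+\chi^2(Q\|\pi))}$.

For a point mass $Q$ on a model of prior mass $p$, this is $O(\sqrt{KT/p})$, the poor-prior rate conjectured by Liu and Li (2016). The theorem also covers unbounded density ratios.

## 6 Sharpness of the Bounds

**Theorem 5 (Lower Bounds).** For each $K\ge2$, the following are attained by finitely supported priors $Q$ and product priors $\pi$, with rewards in $[0,1]$.

- **(a) Correct marginals.** For $T\ge K\log K$, one can have $Q_a=\pi_a$ for all $a$ and $R_T(Q,\pi)\ge c\sqrt{KT\log K}$. The same lower bound holds at an instance whose parameters are $(2,0)$-regular.
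- **(b) Bounded ratios.** For $\kappa\ge4$ and $T\ge\kappa K$, one can have $\max_a\kappa_a\le\kappa$, $\ 1+\chi^2(Q\|\pi)\le3\kappa$, and $R_T(Q,\pi)\ge c\sqrt{\kappa KT}$.
- **(c) Bounded $\chi^2$.** For $\rho\ge1$ and $T\ge(4\rho K^2)^2$, one can have $\max_a\chi_a^2\le\rho$ and $R_T(Q,\pi)\ge cK\sqrt{\rho T\log T}$.

Thus (2) and (3) have the optimal order in these ranges when all arms share one error budget. The factor $\sqrt{\log T}$ is necessary under marginal $\chi^2$ constraints, although it is absent under a joint constraint. Parts (a) and (b) also show that the rates in Thms. 3 and 4 are sharp.

## 7 Conclusion

Thompson sampling with independent priors tolerates arbitrary dependence between arms, at a worst-case cost of $\sqrt{\log K}$. Its sensitivity to the prior is determined by the marginals, whose errors accumulate additively. With a correlated working prior, the joint $\chi^2$-divergence gives the sharp guarantee. We have not optimized constants, and Thm. 3 does not address the asymptotic instance-dependent rate. It remains open which marginals suffice in models whose actions share parameters.

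---

# Supplement

## A Proofs

### Proof of Thm. 1

We begin with a martingale estimate.

**Lemma 1 (Sum of a Decaying Supermartingale).** Let $(L_n)$ be a nonnegative supermartingale with deterministic $L_0$. Suppose that $\mathbb E[\sqrt{L_{n+1}}\mid\mathcal F_n]\le e^{-\gamma}\sqrt{L_n}$, where $0<\gamma\le1$. Then
$$\Pr\Big(\sum_{n\ge0}L_n>x\Big)\le\frac{40L_0}{\gamma x}.$$

*Proof.* Put $b=\gamma x/8$. For $l\ge1$, let $N_l$ count the visits of $L$ to the band $(b2^{-l},b2^{1-l}]$, and let $m_l=\lceil l/\gamma\rceil\le2l/\gamma$. If $\sup_nL_n\le b$ and $N_l\le m_l$ for all $l$, then
$$\sum_nL_n\le\frac{4b}\gamma\sum_{l\ge1}l2^{-l}=x.$$

By Ville's inequality, $\sup_nL_n>b$ has probability at most $L_0/b$, and band $l$ is visited with probability at most $2^lL_0/b$. Let $\tau$ be the first visit to band $l$. If $N_l>m_l$, there is a visit at a time $\tau+n$ with $n\ge m_l$. At that time the supermartingale $e^{\gamma n}\sqrt{L_{\tau+n}/L_\tau}$ exceeds $e^l/\sqrt2$, which has conditional probability at most $\sqrt2e^{-l}$. The total failure probability is therefore at most
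$$\frac{L_0}b\Big(1+\sqrt2\sum_{l\ge1}(2/e)^l\Big)\le\frac{5L_0}b.\qquad\square$$

**Cells.** Let $I_j=\{\vartheta:j\varepsilon/2\le\mu(\vartheta)<(j+1)\varepsilon/2\}$ and $p_j=\pi(I_j)$. Let $J$ be the index of the cell containing $\theta$. Below we consider only cells of positive mass. Means in equal or adjacent cells differ by less than $\varepsilon$, so
$$F_n^\pm(\varepsilon)\le\sum_{|k|\ge2}\Pi_n(I_{J+k}),\qquad 1-F_n^-(\varepsilon)\ge\Pi_n(I_J).\tag{4}$$

Condition on $J=j$, and use the filtration generated by the rewards. For $|k|\ge2$, put $L_n^{j,k}=\Pi_n(I_{j+k})/\Pi_n(I_j)$. The denominator is almost surely positive. Let $\bar f_{i,n}$ be the mixture density under $\Pi_n(\cdot\mid I_i)$. Then $Y_{n+1}$ has conditional density $\bar f_{j,n}$, and
$$L_{n+1}^{j,k}=L_n^{j,k}\,\frac{\bar f_{j+k,n}(Y_{n+1})}{\bar f_{j,n}(Y_{n+1})},$$
with zero an absorbing value. Thus $L^{j,k}$ is a supermartingale started at $p_{j+k}/p_j$.

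The means of these two mixtures differ by at least $(|k|-1)\varepsilon/2\ge|k|\varepsilon/4$. By (1),
$$\mathbb E\Big[\sqrt{L_{n+1}^{j,k}}\ \Big|\ \mathcal F_n,J=j\Big]=\big(1-h^2(\bar f_{j+k,n},\bar f_{j,n})\big)\sqrt{L_n^{j,k}}\le e^{-\gamma_k}\sqrt{L_n^{j,k}},\tag{5}$$
where $\gamma_k=k^2\varepsilon^2/256$. Since $|k|\le2/\varepsilon$, we have $\gamma_k\le1$.

**Bound for $S$.** Let $Z_k=\sum_nL_n^{J,k}$, with $Z_k=0$ if $p_{J+k}=0$. By (4), $S(\varepsilon)\le\sum_{|k|\ge2}Z_k$. Lemma 1 gives
$$\Pr(Z_k>z)\le\sum_jp_j\,\frac{40\,p_{j+k}}{p_j\gamma_kz}\le\frac{C}{k^2\varepsilon^2z}.$$
Put $\omega_k=1/(4k^2)$, so that $\sum_{|k|\ge2}\omega_k\le\frac12$. If $S(\varepsilon)>x$, then $\sum_k\min\{Z_k,x\}\ge x$, and hence $\sum_k(\min\{Z_k,x\}-\omega_kx)_+\ge x/2$. Markov's inequality yields
$$\Pr(S(\varepsilon)>x)\le\frac2x\sum_{|k|\ge2}\int_{\omega_kx}^x\Pr(Z_k>z)\,dz\le\frac C{x\varepsilon^2}\sum_{|k|\ge2}\frac{\log(4k^2)}{k^2}.$$
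The last series converges.

**Bound for $G$.** We may assume $x\ge2$. The terms with $n<n_0=\lceil\varepsilon^{-2}\rceil$ in the definition of $G$ are at most $2$. Given $J=j$, the process
$$M_n=e^{n\varepsilon^2/400}\sum_{|k|\ge2}\sqrt{L_n^{j,k}}$$
is a supermartingale by (5). It dominates $e^{n\varepsilon^2/400}F_n^+(\varepsilon)$, because $\Pi_n(I_{j+k})\le\min\{1,L_n^{j,k}\}$. Apply Ville's inequality from time $n_0$ and average over $j$. This gives
$$\Pr(G(\varepsilon)>x)\le\frac2x\sum_{|k|\ge2}e^{-k^2/256}\sum_j\sqrt{p_jp_{j+k}}\le\frac Cx.$$

**Bound for $X$.** Let $u=\Pr(X>x)$. Since $X=\int_0^T\int_0^1\mathbf 1\{S(\varepsilon)>z\}\,d\varepsilon\,dz$,
$$xu\le\mathbb E[X\mathbf 1\{X>x\}]\le\int_0^T\!\!\int_0^\infty\min\Big\{u,\frac C{z\varepsilon^2}\Big\}\,d\varepsilon\,dz=4\sqrt{CuT}.$$
Hence $u\le16CT/x^2$. ∎

### Proof of Prop. 1

Let $\mathcal G$ be generated by $\theta$ and all the reward sequences. Given $\mathcal G$ and the earlier rounds, the sampled means $\tilde\mu_{a,t}$ are independent, each drawn from its own arm's current posterior. Write $\Pr_t$ for this conditional law, and let $M_t=\max_a\tilde\mu_{a,t}$. Define
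$$U(\varepsilon)=\#\{t\le T:M_t<\mu_{a^*}-\varepsilon\},\qquad V(\varepsilon)=\#\{t\le T:M_t>\mu_{A_t}+\varepsilon\}.$$
Since $\Delta_t\le(\mu_{a^*}-M_t)_++(M_t-\mu_{A_t})_+$, we have $\mathrm{Reg}_T\le\int_0^1(U(\varepsilon)+V(\varepsilon))\,d\varepsilon$.

**Bound for $U$.** This is the comparison of Agrawal and Goyal (2017). We may suppose $S_{a^*}(\varepsilon)<\infty$. In round $t$, let $n$ be the number of earlier pulls of $a^*$, and write $F=F_{a^*,n}^-(\varepsilon)$. Let $b_t$ be the conditional probability that all other sampled means are below $\mu_{a^*}-\varepsilon$. Then $\Pr_t(A_t=a^*)\ge b_t(1-F)$, so
$$\Pr\nolimits_t(M_t<\mu_{a^*}-\varepsilon)=b_tF\le\frac F{1-F}\,\Pr\nolimits_t(A_t=a^*).$$
For each $n$, at most one round plays $a^*$ after exactly $n$ earlier pulls. Summing over $t$ gives
$$\mathbb E[U(\varepsilon)\mid\mathcal G]\le\min\{T,S_{a^*}(\varepsilon)\}.\tag{6}$$
The integral of the right side is $X_{a^*}$.

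**Bound for $V$.** Put $m_a=\lceil400\varepsilon^{-2}\log_+(T\varepsilon^2G_a(\varepsilon))\rceil$, which is $\mathcal G$-measurable. For $n\ge m_a$ we have $F_{a,n}^+(\varepsilon)\le1/(T\varepsilon^2)$. The first $m_a$ pulls of arm $a$ contribute at most $m_a$ to $V(\varepsilon)$. Its later pulls contribute at most $\varepsilon^{-2}$ in conditional expectation. With $\Gamma=K\log K+\sum_a\ell_a>1$, we obtain
$$\mathbb EV(\varepsilon)\le C\varepsilon^{-2}\big(\Gamma+K\log_+(T\varepsilon^2)\big).\tag{7}$$
Use $V\le T$ below $\varepsilon_0=\sqrt{\Gamma/T}$ and (7) above it. Then
$$\int_0^1\mathbb EV(\varepsilon)\,d\varepsilon\le T\varepsilon_0+\frac C{\varepsilon_0}\big(\Gamma+K\log\Gamma+2K\big).$$
Finally, $K\log\Gamma=K\log K+K\log(\Gamma/K)\le2\Gamma$, so this is at most $C\sqrt{\Gamma T}$. ∎

### Proof of Thm. 2 and Cors. T2.1–T2.2

Let $P_a$ be the law of arm $a$'s parameter and reward sequence when $\theta_a\sim\pi_a$. Under $Q$, their law has density $(dQ_a/d\pi_a)(\theta_a)$ relative to $P_a$.

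By Thm. 1, $\mathbb E_{P_a}\exp(\frac12\log_+G_a(\varepsilon))\le C$. By the Donsker–Varadhan inequality, Prop. 1 applies with
$$\ell_a=C+2\,\mathrm{KL}(Q_a\|\pi_a).\tag{8}$$

**Eq. (2).** A union bound gives $\Pr_Q(\max_aX_a>x)\le CTx^{-2}\sum_a\kappa_a$. Integrating this tail gives $\mathbb E_QX_{a^*}\le C\sqrt{T\sum_a\kappa_a}$. Since $\ell_a\le C\kappa_a$, (2) follows. Correct marginals are the case $\kappa_a=1$.

**Eq. (3).** Thm. 1 and $X_a\le T$ give
$$\mathbb E_{P_a}X_a^2\le CT\log T,\qquad \mathbb E_{P_a}(X_a-x)_+\le CT/x.$$
Write the density as $1+(dQ_a/d\pi_a-1)$ and apply Cauchy–Schwarz to the second part. Then
$$\mathbb E_QX_{a^*}\le x+\sum_a\mathbb E_Q(X_a-x)_+\le x+\frac{CKT}x+C\sqrt{T\log T}\sum_a\sqrt{\chi_a^2}.$$
Take $x=\sqrt{KT}$. The remaining term of Prop. 1 is covered because $\ell_a\le C+2\chi_a^2$ and $\sqrt{\sum_a\chi_a^2}\le\sum_a\sqrt{\chi_a^2}$.

**Cor. T2.1.** Here $a^*$ is deterministic, so $\Pr_Q(X_{a^*}>x)\le CT/(p_{a^*}x^2)$. Also, (8) gives $\ell_a=C+2\log(1/p_a)$. Apply Prop. 1.

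**Cor. T2.2.** The count is at most $U(x/2)+V(x/2)$. By (6) and Thm. 1,
$$\mathbb EU(x/2)\le1+\int_1^T\frac{C\sum_a\kappa_a}{zx^2}\,dz.$$
Eqs. (7) and (8) bound $\mathbb EV(x/2)$ as required when $K\le T$. When $K>T$ the claim is trivial. ∎

### Proof of Thm. 3

Fix one arm and its regular parameter $\theta$. In this proof, $C'$ depends only on $D$ and $d$. By Prop. 1, it suffices to show that $\mathbb E_\theta X\le C'\sqrt T$ and $\mathbb E_\theta\log_+G(\varepsilon)\le C'$.

**The denominator.** Fix $r\in(0,1]$ and let $B=B(r/4)$. Since $H(1)$ is the whole parameter space, Def. 3 gives $\pi(B)>0$. Define
$$g=\Big(\int f_\vartheta^{-2}\,\pi(d\vartheta\mid B)\Big)^{-1/2}.$$
Then $\mathbb E_\theta[(f_\theta/g)^2]\le1+r^2/16$, so $g(Y_i)>0$ almost surely. Two applications of Jensen's inequality give
$$\int\prod_{i\le n}f_\vartheta(Y_i)\,\pi(d\vartheta\mid B)\ge\prod_{i\le n}\exp\!\int\log f_\vartheta(Y_i)\,\pi(d\vartheta\mid B)\ge\prod_{i\le n}g(Y_i).$$
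Consequently, for any measurable set $E$,
$$\frac{\Pi_n(E)}{\Pi_n(B)}\le L_n^E:=\frac{\int_E\prod_{i\le n}f_\vartheta(Y_i)\,\pi(d\vartheta)}{\pi(B)\prod_{i\le n}g(Y_i)}.$$

We have $L_{n+1}^E=L_n^E\,\bar f(Y_{n+1})/g(Y_{n+1})$, where $\bar f$ is the posterior mixture over $E$. For fixed $\bar f$, Hölder's inequality gives
$$\mathbb E_\theta\Big[\Big(\frac{\bar f}g\Big)^{3/5}\Big]\le\Big(\mathbb E_\theta\sqrt{\frac{\bar f}{f_\theta}}\Big)^{1/5}\Big(\mathbb E_\theta\frac{\bar f}{f_\theta}\Big)^{1/2}\Big(\mathbb E_\theta\frac{f_\theta^2}{g^2}\Big)^{3/10}\le\exp\Big(-\frac{h^2(f_\theta,\bar f)}5+\frac{r^2}{40}\Big).\tag{9}$$

**Shells.** For $l\ge0$, partition $H(2^{l+1}r)\setminus H(2^lr)$ into at most $D$ cells of diameter at most $2^{l-1}r$. By convexity of $h^2$, a mixture over a cell lies within $2^{l-1}r$ of each point of that cell. Its distance from $f_\theta$ is therefore at least $2^{l-1}r$.

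For a cell $E$ of level $l$, (9) shows that $(L_n^E)^{3/5}$ contracts in conditional mean by the factor $e^{-4^lr^2/40}$. Also $L_0^E\le D2^{(l+3)d}$. Thus $e^{nr^2/40}\sum_E(L_n^E)^{3/5}$, summed over all cells, is a supermartingale. Its mean at $n=\lceil r^{-2}\rceil$ is at most
$$2\sum_{l\ge0}D\big(D2^{(l+3)d}\big)^{3/5}e^{-4^l/40}\le C'.$$
For the inner set $H(r)$, the process $e^{-nr^2/40}(L_n^{H(r)})^{3/5}$ is a supermartingale by (9), and $L_0^{H(r)}\le D4^d$.

Define
$$\xi(r)=\sup_{n\ge r^{-2}}e^{nr^2/24}\,\frac{\Pi_n(H(r)^c)}{\Pi_n(B)},\qquad \zeta(r)=\sup_{r^{-2}\le n\le4r^{-2}}\frac1{\Pi_n(B)}.$$
Ville's inequality and subadditivity of $z\mapsto z^{3/5}$ give $\Pr(\xi(r)>x)\le C'x^{-3/5}$. The same bound holds for $\zeta(r)$, since $\zeta(r)\le\xi(r)+\sup_{n\le4r^{-2}}L_n^{H(r)}$. With $s=5/9<3/5$, it follows that $\mathbb E\xi(r)^s+\mathbb E\zeta(r)^s\le C'$, uniformly in $r$.

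**Bound for $G$.** By (1), $F_n^\pm(\varepsilon)\le\Pi_n(H(\varepsilon/4)^c)$. Hence $G(\varepsilon)\le\max\{2,\xi(\varepsilon/4)\}$, and $\mathbb E\log_+G(\varepsilon)\le C'$.

**Bound for $X$.** For every $r$ we have $1-F_n^-(\varepsilon)\ge\Pi_n(B(r))$. The term $n=0$ of $S(\varepsilon)$ is therefore at most $1/\pi(B(1))\le D$. Split the terms $1\le n<16\varepsilon^{-2}$ into blocks $[4^i,4^{i+1})$, and sum the remaining geometric series. This gives
$$S(\varepsilon)\le D+\sum_{i\ge0:\ 4^i<16\varepsilon^{-2}}4^{i+1}\zeta(2^{-i})+C\varepsilon^{-2}\xi(\varepsilon/4).$$
By subadditivity, $\mathbb ES(\varepsilon)^s\le C'\varepsilon^{-2s}$. Since $\min\{T,S\}\le T^{1-s}S^s$ and $2s>1$,
$$\mathbb EX\le\sqrt T+C'T^{1-s}\int_{T^{-1/2}}^\infty\varepsilon^{-2s}\,d\varepsilon\le C'\sqrt T.\qquad∎$$

### Proof of Prop. 2

Let $\pi$ be uniform on the mean vectors $(0.4,0.2)$ and $(0.6,0.8)$. Let $Q$ be uniform on $(0.4,0.8)$ and $(0.6,0.2)$. The marginals agree.

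Consider the instance $(0.4,0.8)$. Let $v_n<1$ be the posterior mass of $(0.6,0.8)$ after $n$ rewards from arm 1 and none from arm 2. By the strong law of large numbers, $v_n$ decays exponentially almost surely. Arm 1 is therefore played forever with probability $\mathbb E\prod_{n\ge0}(1-v_n)>0$. Each such play costs $0.4$. ∎

### Proof of Thm. 4

Let $\theta\sim\pi$. Given the history, $\theta$ and $\tilde\theta_t$ are independent with the same law. Write $\tilde\mu_a$ for the means of $\tilde\theta_t$. Since $\tilde\mu_{a^*}\le\tilde\mu_{A_t}$,
$$\Delta_t\le(\mu_{a^*}-\tilde\mu_{a^*})_++(\tilde\mu_{A_t}-\mu_{A_t})_+.$$
The two terms have the same distribution. Therefore
$$\mathbb E\Delta_t^2\le4\sum_a\mathbb E\big[\mathbf 1\{a^*=a\}(\mu_a-\tilde\mu_a)_+^2\big].\tag{10}$$

**A potential for each arm.** Fix $a$ and put $I=\mathbf 1\{a^*=a\}$. Let $\Pi[\cdot]$ denote expectation under the current joint posterior. Set $q=\Pi[I]$, $m=\Pi[\mu_a]$, $\sigma^2=\Pi[(\mu_a-m)^2]$ and $s=\sqrt q\,\sigma$. Define
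$$\alpha(z)=\sqrt{\Pi[I(\mu_a-z)_+^2]},\qquad\beta(z)=\sqrt{q\,\Pi[(\mu_a-z)^2]},\qquad\Psi=s+\min_{z\in[0,1]}\{\alpha(z)+2\beta(z)\}.$$
By Minkowski's inequality, the conditional $L^2$ norm of $I(\mu_a-\tilde\mu_a)_+$ is at most $\alpha(z)+\beta(z)$ for every $z$. So the $a$th expectation in (10) is at most $\mathbb E\Psi_t^2$, where $\Psi_t$ is the potential before round $t$.

Fix a minimizer $z$, and abbreviate $\alpha=\alpha(z)$ and $\beta=\beta(z)$. We have $\beta(m)=s$ and $\alpha(m)\le\alpha+\sqrt q\,|z-m|\le\alpha+\beta$. Minimality gives $\alpha+2\beta\le\alpha+\beta+2s$. Hence
$$\sqrt q\,|z-m|\le\beta\le2s,\qquad\Psi\le(\alpha-2s)_++7s.\tag{11}$$

**Drift.** Primes denote values after one round, at the same $z$. Expectations in this step are conditional on the history. If $q=0$, the potential remains zero, so assume $q>0$.

Arm $a$ is played with probability $q$. Whichever arm is played, posterior expectations are preserved in mean. In particular, $\mathbb E\beta'\le\beta$ by Cauchy–Schwarz.

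No play increases $\sigma^2$ in mean. A reward $Y$ from arm $a$ lowers it in mean by
$$\operatorname{Var}(\mathbb E[\mu_a\mid Y])\ge\frac{\operatorname{Cov}(\mu_a,Y)^2}{\operatorname{Var}Y}\ge\frac{\sigma^4}2.$$
By Cauchy–Schwarz, $\mathbb Es'\le\sqrt{q(\sigma^2-q\sigma^4/2)}\le s-s^3/4$.

By Jensen's inequality, no play increases $\alpha$ in mean. Suppose $\alpha>0$. Let $\bar f$ be the predictive density of arm $a$, and let $\hat f$ be its predictive density after reweighting the posterior by $I(\mu_a-z)_+^2/\alpha^2$. By Bayes' rule, a play of arm $a$ multiplies $\alpha$ in mean by $\int\sqrt{\bar f\hat f}$. By Hölder's inequality and (11), the mean of $\hat f$ is
$$z+\frac{\Pi[I(\mu_a-z)_+^3]}{\alpha^2}\ge z+\frac\alpha{\sqrt q}\ge m+\frac{\alpha-2s}{\sqrt q}.$$
Eq. (1) now gives $\mathbb E\alpha'\le\alpha-\alpha(\alpha-2s)_+^2/16$. This also holds when $\alpha=0$.

Since $\Psi'\le s'+\alpha'+2\beta'$, these estimates and (11) imply
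$$\mathbb E\Psi'\le\Psi-\frac{s^3}4-\frac{(\alpha-2s)_+^3}{16}\le\Psi-c\Psi^3.\tag{12}$$

**Summation.** Let $u_t=\mathbb E\Psi_t$, now unconditionally. We have $u_1\le4$, and $u_{t+1}\le u_t-cu_t^3$ by Jensen's inequality. While $u_{t+1}>0$, this gives $u_{t+1}^{-2}\ge u_t^{-2}+2c$. Hence $u_t\le C/\sqrt t$.

Telescoping (12) gives $\sum_{t\ge n}\mathbb E\Psi_t^3\le u_n/c$. By Cauchy–Schwarz,
$$\sum_{t=n}^{2n-1}\mathbb E\Psi_t^2\le\Big(\sum_{t=n}^{2n-1}u_t\Big)^{1/2}\Big(\sum_{t=n}^{2n-1}\mathbb E\Psi_t^3\Big)^{1/2}\le\sqrt{nu_n^2/c}\le C.$$
By (10), the $L^2$ norm of $\sum_{t=n}^{2n-1}\Delta_t$ is at most $C\sqrt{Kn}$. Summing over $n=1,2,4,\dots\le T$ proves the second-moment bound.

Finally, $R_T(Q,\pi)=\mathbb E_{\theta\sim\pi}[(dQ/d\pi)(\theta)\,\mathrm{Reg}_T]$, and Cauchy–Schwarz gives the second claim. ∎

### Proof of Thm. 5

**Part (a).** The mechanism is the over-exploration behind the Gaussian lower bound of Agrawal and Goyal (2017). Put $\delta=\frac18\sqrt{(K-1)\log K/T}\le\frac18$. Arm $K$ pays the known constant $\frac12$. Under $\pi$, the other arms are independently Bernoulli with mean $\frac12-\delta$ (low) or $\frac12+\delta$ (high), with equal probabilities. Under $Q$, they are all low or all high, with equal probabilities. The marginals agree, and every parameter is $(2,0)$-regular.

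Consider the all-low instance, and put $m=2T/(K-1)$. For each arm $a<K$, the likelihood ratio of low to high is a submartingale in the number of pulls. After $n\le m$ pulls, its mean is at most $(1+32\delta^2)^n\le K$. Call the arm *bad* if this ratio exceeds $8K$ for some $n\le m$. By Doob's inequality, an arm is bad with probability at most $\frac18$. So, with probability at least $\frac12$, at most $(K-1)/4$ arms are bad.

Condition on reward sequences with this property. In any round, at most $(K-1)/2$ arms have more than $m$ pulls. At least $(K-1)/4$ arms therefore have posterior probability at least $1/(9K)$ of being high. With probability at least $1-e^{-1/72}$, some draw is high and the round costs $\delta$. The regret at this instance, and hence under $Q$, is at least $c\delta T$.

**A construction for (b) and (c).** Choose $J\ge1$ and masses $p_j=4^{1-j}p_1$, $j\le J$, with $p_1\le\frac14$ and $p_JT\ge1$. Choose weights $w_j>0$ with $\sum_jw_j\le1$. Put $\delta_j=1/(16\sqrt{p_jT})$. Arms $a<K$ are Bernoulli, and arm $K$ has deterministic rewards.

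- Under $Q$, scale $j$ is selected with probability $w_j$. A uniformly chosen arm $b<K$ then has mean $\frac12+\delta_j$, the other Bernoulli arms have mean $\frac12$, and arm $K$ pays $\frac12+\frac34\delta_j$. With the remaining probability, all means are $\frac12$.
- For $a<K$, the prior $\pi_a$ gives mass $p_j$ to $\frac12+\delta_j$. The remaining mass, at least $\frac23$, is on $\frac12$.
- The prior $\pi_K$ is an equal mixture of $Q_K$ and the constant reward $1$.

Fix the instance $\theta$ indexed by $(b,j)$. Let $\theta'$ be the same instance with the mean of arm $b$ changed to $\frac12$, and let $N_b$ count the pulls of arm $b$.

Until arm $K$ is first played, each round selects it with probability at least $\frac12$. At most one round precedes this play in expectation. Afterwards its value is known, and arm $b$ can be played only if its draw is at least $\frac12+\delta_j$. Under $\theta'$, the posterior odds of $\{\mu_b\ge\frac12+\delta_j\}$ against $\{\mu_b=\frac12\}$ form a martingale whose initial value is at most $2p_j$. Therefore
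$$\mathbb E_{\theta'}N_b\le1+2p_jT\le3p_jT.$$

By the chain rule, the KL divergence of the history under $\theta'$ from the history under $\theta$ is at most $3p_jT\cdot\frac83\delta_j^2=\frac1{32}$. Pinsker's inequality then gives $\mathbb E_\theta N_b\le\frac34T+\frac18T$. Under $\theta$, every play of another arm costs at least $\delta_j/4$. Averaging over $Q$,
$$R_T(Q,\pi)\ge\frac1{512}\sum_{j\le J}w_j\sqrt{T/p_j}.\tag{13}$$

**Part (b).** Take $J=1$, $w_1=1$ and $p_1=1/(\kappa(K-1))$. Every marginal density ratio is at most $\kappa$. The joint density ratio is at most $2\kappa(1-p_1)^{-(K-2)}\le3\kappa$, so $1+\chi^2(Q\|\pi)\le3\kappa$. Eq. (13) gives $R_T(Q,\pi)\ge c\sqrt{\kappa KT}$.

**Part (c).** Take
$$J=\Big\lfloor\log_4\frac T{\rho K^2}\Big\rfloor\ge\log_4\sqrt T,\qquad p_j=\frac{4^{-j}}{\rho K^2},\qquad w_j=\frac{2^{-j}}{\sqrt{8J}}.$$
Then $\chi_K^2=1$. For $a<K$,
$$\chi_a^2\le\frac12+\sum_{j\le J}\frac{w_j^2}{(K-1)^2p_j}=\frac12+\frac{\rho K^2}{8(K-1)^2}\le\rho.$$
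Eq. (13) gives $R_T(Q,\pi)\ge\frac1{512}K\sqrt{\rho TJ/8}\ge cK\sqrt{\rho T\log T}$. ∎
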